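\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\head}[1]{\noindent{\bf\underline{#1}:}}
\begin{document}

\title{Removing All Spurious States with\\ the Weighted Hebb Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks storing $p$ random patterns by the weighted Hebb rule are
considered, with the limit of infinitely many neurons taken first. We ask
how unequal the weights must be for the free energy to have no spurious
minimum at any temperature, zero included. The least possible ratio $R$ of
the largest weight to the smallest is shown to be exponential in $p$: it lies
between the $p$th Fibonacci number and $2^{12p}$. Such weights have to avoid
a large family of resonances. If they must tolerate relative errors of a
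fixed size $0<\epsilon\le1/2$, the least value of $\log_2R$ rises to
$p^2/2+O(p)$. For random weights $2^{-\lambda\mu}u_\mu$, with $\lambda\ge3$
an integer and the $u_\mu$ independent and uniform on $[1,2]$, the spurious
states disappear at $\lambda=\sqrt{\log_2p}+O(1)$. Finally, with suitable
weights, a noiseless network of $N$ neurons storing
$p\le\frac1{31}\log_2N$ patterns has, with high probability, exactly the
patterns and their negatives as fixed points.
\end{abstract}

\section{Introduction}

Besides the patterns it is meant to store, a network built with the Hebb rule
has many stable mixtures of these patterns [1,2,3]. The usual remedy is
noise, which also degrades the memories. Marzban and Viswanathan [4] gave
each pattern its own weight and found, mainly from the mixtures of three
patterns, that the weights can lower the temperature needed to remove the
spurious states. Unequal weights were also studied by Viana [5]. Viana and
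Coolen [6] observed numerically, for a few patterns at zero temperature, that
the presence of mixtures depends on the weights, and in ref.~[7] the
temperature at which they disappear was computed, again for a few patterns.
Storage at extensive load is treated in ref.~[8].

Our question is what it costs to bring this temperature all the way down to
zero, for any number $p$ of patterns. We measure the cost by the ratio $R$ of
the largest weight to the smallest, and we know of no earlier bounds on it
for general $p$. Three-pattern mixtures are absent at zero temperature once
each weight is at least the sum of the next two. One might therefore expect
every rapidly decreasing geometric sequence of weights to work, but this is
false. A heavy pattern with a tiny overlap can balance a light pattern with a
large one, and the ratios at which such resonances occur become dense as $p$
grows. We shall find that weights of fixed relative precision must outrun
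the resonances, which costs $\log_2R\sim p^2/2$. Our main result is that
precisely chosen weights can pass between them, so that the optimal
$\log_2R$ is only of order $p$. Geometric weights multiplied by independent
uniform factors in $[1,2]$ are intermediate, with a threshold at
$\log_2R\sim p\sqrt{\log_2p}$.

Section 2 fixes the model. In section 3 we describe the minima at zero
temperature, and show that for well separated weights their absence of
mixtures carries over to all temperatures. Section 4 contains the bounds on
the weights and an application to finite networks. The results are collected
in section 5.

\section{Weights and spurious states}

The network has neurons $s_i=\pm1$, $i=1,\dots,N$, and stores $p\ge2$
patterns whose entries $\sigma_i^\mu$ are independent fair signs. With
weights $g_1\ge\dots\ge g_p>0$, the synapses and local fields are
\[
J_{ij}=\frac1N\sum_\mu g_\mu\sigma_i^\mu\sigma_j^\mu,\qquad
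h_i=\sum_{j\ne i}J_{ij}s_j .
\]
For $N\to\infty$ at fixed $p$, the states at temperature $T=1/\beta$ are the
local minima over $m\in\mathbb R^p$ of the free energy [4]
\begin{equation}
f_T(m)=\frac12\sum_\mu\frac{m_\mu^2}{g_\mu}
-T\av{\log(2\cosh\beta\,m\cdot\sigma)} .
\end{equation}
Here $\av{\cdot}$ is the uniform average over $\sigma\in\{\pm1\}^p$, and
$m_\mu/g_\mu$ is the overlap with pattern $\mu$. At $T=0$ the last term is
$-\av{|m\cdot\sigma|}$. Since $f_T$ is even in each component, we may take
$m_\mu\ge0$ when convenient.

The {\sl support} of $m$ is the set of $\mu$ with $m_\mu\ne0$. A local
minimum, strict or not, is {\sl spurious} if its support has two or more
elements. We call the weights {\sl clean} if there is no spurious state at
any $T\ge0$. We call them {\sl $\epsilon$-clean} if every $g'$ with
$|g'_\mu-g_\mu|\le\epsilon g_\mu$ for all $\mu$ is clean. The quantity of
interest is
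\[
R(p,\epsilon)=\inf\{g_1/g_p:\ g\mbox{ is $\epsilon$-clean}\}.
\]

No choice of weights destroys the memories at sufficiently low temperature.
Indeed, at the Mattis state $m_\mu=g_\mu\tanh\beta m_\mu>0$ the Hessian is
diagonal, with entries $1/g_\nu-\beta\sech^2\beta m_\mu$, and these tend to
$1/g_\nu$ as $T\to0$.

\section{Stability}

\head{Zero temperature}

By a {\sl threshold function} we mean a function
$F(\sigma)=\sgn(m\cdot\sigma)$ where $m\cdot\sigma$ never vanishes. Its
overlaps, or Chow parameters, are $c_\mu=\av{\sigma^\mu F}$. We begin with
the zero temperature mean field equations, in the following exact form.

\noindent(A) {\sl A vector $m$ is a local minimum of $f_0$ if and only if
$m\cdot\sigma$ never vanishes and $m_\mu=g_\mu c_\mu$ for all $\mu$, where
the $c_\mu$ are the overlaps of $F=\sgn(m\cdot\sigma)$.}

If $m\cdot\tau=0$ for some $\tau\in\{\pm1\}^p$, convexity of the absolute
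value gives
\[
f_0(m+t\tau)+f_0(m-t\tau)-2f_0(m)\le t^2\sum_\mu g_\mu^{-1}-2^{1-p}p|t| .
\]
This is negative for small $t\neq0$, so $m$ is not a minimum. Otherwise $f_0$
agrees near $m$ with the convex quadratic
$\sum_\mu(m_\mu^2/2g_\mu-c_\mu m_\mu)$, and (A) follows. In particular, the
existence of a state with a given support is an open condition which involves
only the weights in that support.

We need two standard facts about threshold functions. Let $m\ge0$ have $n$
non-zero components. First, $c_\mu$ is the probability that flipping
$\sigma^\mu$ changes $F$. Hence $c_\mu=0$ if $F$ does not depend on
$\sigma^\mu$, and
\begin{equation}\label{low}
2^{1-n}\le c_\mu\le1\quad\mbox{if it does.}
\end{equation}
Second, $c_\mu-c_\nu=\av{\sgn(m_\mu-m_\nu+Y)}$, where $Y$ is the sum of the
remaining terms of $m\cdot\sigma$. As $Y$ is symmetric,
\begin{equation}\label{order}
m_\mu\ge m_\nu\quad\Longrightarrow\quad c_\mu\ge c_\nu .
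\end{equation}

The simplest resonance involves a pattern $d$ and a set $A$ of $n+1\ge2$
other patterns. Let $F=\sigma^d$, unless all members of $A$ disagree with
$\sigma^d$, in which case $F=-\sigma^d$. This is the ``enlightened dictator''
of ref.~[9], where the condition in (A) is also studied for equal weights.
Its overlaps are $c_d=1-2^{-n}$ and $c_\nu=2^{-n}$ for $\nu\in A$. By (A) it
is a spurious state whenever
\begin{equation}\label{res}
\sum_{\nu\in A}g_\nu-2\min_{\nu\in A}g_\nu<(2^n-1)g_d<\sum_{\nu\in A}g_\nu .
\end{equation}
The case $n=1$ is the familiar mixture of three patterns. It shows that clean
weights satisfy
\begin{equation}\label{fib}
g_\mu\ge g_{\mu+1}+g_{\mu+2}.
\end{equation}
Thus $R(p,0)\ge{\rm Fib}_p$, the Fibonacci number, with
${\rm Fib}_1={\rm Fib}_2=1$.

\head{Finite temperatures}

We must also exclude spurious states which exist only in the presence of
noise.

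\noindent(B) {\sl If $g_\mu\ge64g_{\mu+1}$ for all $\mu<p$, and there is no
spurious state at $T=0$, then the weights are clean.}

Suppose that $m\ge0$ is spurious at some $T>0$. Let its support $S$ have
$n\ge2$ elements, the first being $a$ and the last $b$. Put
$h=m\cdot\sigma$ and $\chi=\beta\av{\sech^2\beta h}$. The condition
$\partial^2f_T/\partial m_a^2\ge0$ reads
\begin{equation}\label{chi}
\chi\le1/g_a .
\end{equation}
The function $\phi_\mu(t)=\beta\av{\sech^2\beta(h-m_\mu\sigma^\mu+t)}$ is
even, and $\phi_\mu(m_\mu)=\chi$. The stationarity conditions are
\begin{equation}\label{mfe}
\frac{m_\mu}{g_\mu}=\av{\sigma^\mu\tanh\beta h}=\int_0^{m_\mu}\phi_\mu(t)\,dt .
\end{equation}
Since $|(\log\sech^2)'|\le2$, the integrand is at most
$e^{2\beta m_\mu}\chi$. With (\ref{chi}) this gives
$e^{2\beta m_\mu}\ge g_a/g_\mu$ for $\mu\in S$. As $64>e^4$,
\begin{equation}\label{big}
m_\mu>2T\qquad(\mu\in S,\ \mu\ne a).
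\end{equation}
Now $g_b\ge m_b$, so $\beta g_a>2\cdot64^{n-1}$. Each value of $|h|$ has
probability at least $2^{1-n}$. Therefore (\ref{chi}) implies
$\sech^2\beta h\le2^{n-1}/(\beta g_a)<1/64$, and so $|h|>2T$ for every
$\sigma$.

Let $c_\mu$ be the overlaps of $F=\sgn h$; they vanish outside $S$. From
$1-|\tanh x|\le\sech^2x$, (\ref{chi}) and (\ref{mfe}) we get
\begin{equation}\label{close}
|m_\mu-g_\mu c_\mu|\le Tg_\mu/g_a\qquad(\mu\in S).
\end{equation}
These errors add up to less than $2T$, so the vector $(g_\mu c_\mu)$ defines
the same threshold function $F$. By (A) it is a minimum of $f_0$, and by
hypothesis it has only one non-zero component. But (\ref{big}) and
(\ref{close}) give $c_\mu\ne0$ for all $\mu\in S$ other than $a$. Hence
$S=\{a,b\}$, $F=\sigma^b$ and $m_b-m_a>2T$. Since $\sech^2$ is strictly
convex on $[2,\infty)$, the function
\[
\phi_a(t)=\frac\beta2\left[\sech^2\beta(m_b+t)+\sech^2\beta(m_b-t)\right]
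\]
is strictly increasing on $[0,m_a]$. Then (\ref{mfe}) gives
$1/g_a<\phi_a(m_a)=\chi$. This contradicts (\ref{chi}) and proves (B).

\section{Critical Ratios}

\head{The probability of a resonance}

Let $\lambda$ be a positive integer, and take
\begin{equation}\label{rand}
g_\mu=r^{-\mu}u_\mu,\qquad r=2^\lambda,
\end{equation}
with the $u_\mu$ independent and uniform on $[1,2]$. Put $\eta=r^{-p}$. We
also consider the perturbed weights $g'_\mu=r^{-\mu}u'_\mu$, where
$|u'_\mu-u_\mu|\le\eta$ for all $\mu$. For $a<b$, let $E_{ab}$ be the event
that some such $g'$ has a spurious state at $T=0$ whose support has first
element $a$ and last element $b$. This event depends only on
$u_a,\dots,u_b$. Our central estimate is the following.

\noindent(C) {\sl Let $\lambda\ge12$ and $\ell=b-a$. Then $E_{ab}$ is empty
if $\ell\le\lambda-2$, and in all cases}
\[
\Pr(E_{ab})\le2^8\,(2^9/r)^\ell .
\]

There are $2^{\Theta(\ell^2)}$ threshold functions on $\ell+1$ variables, too
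many to be estimated one at a time. We shall instead sort the possible states
into exponentially many types, and use the fact that different functions
occupy disjoint regions of $m$-space.

Consider a state $m\ge0$ as in the definition of $E_{ab}$, with threshold
function $F$ and support $S$ of size $n\le\ell+1$. Note that
$u'_\mu\in[3/4,3]$. By (\ref{low}), $m_a\ge\frac342^{-\ell}r^{-a}$. The other
components add up to at most $(2+\eta)r^{-a}/(r-1)<3r^{-a-1}$. If
$\ell\le\lambda-2$ this forces $F=\sigma^a$, which is not spurious. This
proves the first assertion.

Define
\[
k_\mu=\lfloor-\log_2c_\mu\rfloor\in\{0,\dots,n-1\}\qquad(\mu\in S),
\]
and call $(S,k)$ the {\sl type} of $F$. We count the types that can occur as
$u$ and $u'$ range over all their values. List $S$ as $\mu_1,\dots,\mu_n$ in
order of non-increasing $m_\mu$. By (\ref{order}), $k$ is non-decreasing
along the list. Suppose that the list takes a backward step,
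$\mu_{i+1}=\mu_i-j$ with $j\ge1$. Then
\[
\frac{c_{\mu_{i+1}}}{c_{\mu_i}}\le\frac{g'_{\mu_i}}{g'_{\mu_{i+1}}}\le4r^{-j},
\]
so $k$ rises by at least $\lambda j-2\ge10j$. The backward steps thus have
total length at most $\ell/10$. The net displacement is at most $\ell$, so
all the steps together have length at most $6\ell/5$.

There are $2\cdot3^{s-1}$ sequences of non-zero integers whose absolute
values sum to $s$. Hence there are at most $3^{6\ell/5}\le4^\ell$ sequences
of steps. The steps determine the list, because its least entry is $a$. Given
the list, $k$ has at most $\binom{2n-1}{n}\le4^\ell$ values. There are
therefore at most $16^\ell$ types.

Now fix a type, and use the coordinates $x_\mu=r^\mu2^{k_\mu}m_\mu$ on
$\mathbb R^S$. The $2^{n-1}$ hyperplanes $m\cdot\sigma=0$ cut this space into
open cells, one cell $C_F$ for each threshold function $F$. Let $U(x)$ be the
open cube with centre $x$ and half-side $\rho=2^{n+2}r^{-\ell}$, and let
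$M(x)$ be the number of cells meeting it. For $F$ of the given type, put
\[
x^F(u)=(2^{k_\mu}c_\mu u_\mu)_{\mu\in S}.
\]
Since $2^{k_\mu}c_\mu\in(\frac12,1]$, this random point lies in
$Q=[\frac12,2]^S$ and has density at most $2^n$.

If $F$ is a state for the weights $g'$, then $x^F(u')$ lies in $C_F$, and it
differs from $x^F(u)$ by at most $\eta$ in each coordinate. Moreover $F$
depends on $\sigma^b$, so $|m\cdot\sigma|<2m_b\le6r^{-b}$ for some $\sigma$.
Changing the coordinate $x_a$ by at most $3\cdot2^nr^{-\ell}$ thus moves
$x^F(u')$ onto a hyperplane. As $\eta+3\cdot2^nr^{-\ell}<\rho$, the cube
$U(x^F(u))$ meets $C_F$ and at least one other cell. Summing over $F$, we
find that a state of the given type occurs with probability at most
\begin{equation}\label{int}
2^n\int_QM(x)\,{\bf1}\{M(x)\ge2\}\,dx\le2^{n+1}\int_Q(M(x)-1)\,dx .
\end{equation}

Call a set of hyperplanes independent if its normals are linearly
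independent. The number of cells meeting an open convex set $U$ is at most
the number of independent sets, the empty set included, whose intersection
meets $U$. This follows from the usual induction for arrangements [10]:
adding a hyperplane $P$ creates as many new cells in $U$ as the earlier
hyperplanes cut out in $U\cap P$, and by induction that number is at most the
number of such independent sets containing $P$.

Take an independent set of $j\ge1$ hyperplanes. In the matrix of its normals,
choose the set $I$ of $j$ columns whose minor has the largest absolute value.
By Cramer's rule the intersection has the form $x_I=Dx_{S\setminus I}$, with
all entries of $D$ in $[-1,1]$. If it meets $U(x)$, every component of
$x_I-Dx_{S\setminus I}$ is at most $n\rho$ in absolute value. Such points $x$
fill a volume of at most $(2n\rho)^j(3/2)^n$ in $Q$. Therefore
\[
\int_Q(M-1)\,dx\le(3/2)^n\left[(1+2n\rho)^{2^{n-1}}-1\right]
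\le2(3/2)^n\,n2^n\rho .
\]
In the last step we used $n\le2^\ell$, which gives
$n2^n\rho\le2^{3\ell+4}r^{-\ell}\le1$. So (\ref{int}) is at most
$16n\,12^nr^{-\ell}\le192\,(24/r)^\ell$. Multiplying by the number of types
gives $\Pr(E_{ab})\le192\,(384/r)^\ell$, which proves (C).

\head{Chosen weights}

Take $\lambda=12$. All the events $E_{ab}$ can be avoided at once, by the
argument of the Lov\'asz local lemma [11]. Let $V_b$ be the probability that
no $E_{a'b'}$ with $b'\le b$ occurs, so that $V_0=V_1=1$. We show by
induction that $V_b\ge V_{b-1}/2$. The event $E_{ab}$ is independent of
$u_1,\dots,u_{a-1}$, and the induction hypothesis gives
$V_{a-1}\le2^{b-a}V_{b-1}$. Hence, by (C),
\[
V_b\ge V_{b-1}-\sum_{a<b}\Pr(E_{ab})V_{a-1}
\ge V_{b-1}\Big(1-2^8\sum_{\ell\ge11}4^{-\ell}\Big)\ge\frac12V_{b-1}.
\]
Thus $V_p>0$, and some $u$ avoids every $E_{ab}$. A relative error of
$2^{-13p}$ in the weights changes each $u_\mu$ by at most $\eta$. The
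perturbed weights have successive ratios at least $r/4\ge64$, so they are
clean by (B). Since $g_1/g_p\le2r^{p-1}$, we obtain
\begin{equation}\label{main}
{\rm Fib}_p\le R(p,0)\le R(p,2^{-13p})\le2^{12p}.
\end{equation}

One infinite sequence in fact serves for all $p$. The sets of
$u\in[1,2]^{\mathbb N}$ whose first $p$ weights have no spurious state at
$T=0$ are non-empty, compact and nested. They have a common point, and (B)
applies to it.

\head{Random weights}

Now let the weights (\ref{rand}) be drawn at random, and put
$L=\sqrt{\log_2p}$. If $\lambda\ge L+9$ and $p$ is large, then by (B) and (C)
they fail to be clean with probability at most
\[
2^8p\sum_{\ell\ge\lambda-1}2^{-(\lambda-9)\ell}
\le2^9p\,2^{-L(L+8)}=2^{9-8L}\longrightarrow0 .
\]

Suppose instead that $3\le\lambda\le L-1$. In a block of consecutive patterns
$a,\dots,a+\lambda+1$, apply (\ref{res}) with $n=\lambda$, $d=a+1$, and $A$
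the rest of the block. The condition becomes
\[
(1-r^{-1})u_d-s<u_a<(1-r^{-1})u_d-s+2t,
\]
where $s=\sum_{j=2}^{\lambda+1}r^{-j}u_{a+j}$ and $t$ is the last term of
this sum. We have $r^{-\lambda-1}\le t\le s\le4r^{-2}$ and $r\ge8$, so the
interval lies inside $[1,2]$ whenever $u_d\ge3/2$. The block therefore
carries a spurious state with probability at least
$r^{-\lambda-1}\ge2^{-L(L-1)}=2^L/p$. There are at least
$\lfloor p/(L+1)\rfloor$ disjoint blocks, and they are independent. Hence the
probability that the weights are clean tends to zero.

\head{Imprecise weights}

Let $0<\epsilon\le1/2$. Suppose first that
\begin{equation}\label{suff}
g_\mu/g_{\mu+1}\ge2^{p-\mu+7}\qquad(\mu<p).
\end{equation}
After relative errors of at most $\epsilon$ we still have
$g'_\mu/g'_{\mu+1}\ge2^{p-\mu+5}\ge64$. If a spurious state $m\geq0$ at $T=0$
had support beginning at $a$, then (\ref{low}) would give
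\[
m_a\ge2^{a-p}g'_a\ge32g'_{a+1}>\sum_{\nu>a}m_\nu ,
\]
and so $F=\sigma^a$, which is absurd. By (B), the weights are
$\epsilon$-clean.

This crude condition is necessary up to a factor depending only on
$\epsilon$. We show that all $\epsilon$-clean weights satisfy
\begin{equation}\label{nec}
g_\mu/g_{\mu+1}\ge\epsilon^3\,2^{p-\mu-10}\qquad(\mu<p).
\end{equation}
Fix $a<p$, and put $d=a+1$ and $\gamma=g_a/g_d\ge1$. Choose the integer $j$
with $8/\epsilon\le2^j<16/\epsilon$, and put $n=p-a-2j+1$. It is enough to
show that $2^n<8\gamma/\epsilon$, since this gives (\ref{nec}) for $\mu=a$.
Assume the contrary. Then the set $B=\{a+2j,\dots,p\}$ has $n\ge4$ elements.
By (\ref{fib}) we have $g_{\mu+2}\le g_\mu/2$, so
\[
\Sigma=\sum_{\nu\in B}g_\nu\le4\cdot2^{-j}g_a\le\epsilon g_a/2 .
\]
Put $K=\lceil2^n/(\gamma+1)\rceil$ and $\delta=K2^{-n}$. Then
$4/\epsilon\le K\le2^{n-1}$, and
\begin{equation}\label{delta}
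|\delta^{-1}-1-\gamma|\le(\gamma+1)/K\le\epsilon\gamma/2 .
\end{equation}

We shall make patterns $a$ and $d$ nearly cancel where they disagree, and let
the light patterns in $B$ decide the sign there. Among the sets
$W\subset\{\pm1\}^B$ with $K$ elements, choose one that maximizes
\[
\sum_{\nu\in B}g_\nu w_\nu^2,\qquad\mbox{where}\quad
w_\nu=2^{-n}\sum_{\tau\in W}\tau^\nu .
\]
The linear form $Y(\tau)=\sum_{\nu\in B}g_\nu w_\nu\tau^\nu$ satisfies
$|Y|\le\delta\Sigma$. Exchanging $\tau\in W$ for $\tau'\notin W$ changes the
maximized sum by $2^{1-n}(Y(\tau')-Y(\tau))$ plus a strictly positive term.
Hence $Y(\tau)>Y(\tau')$. There is therefore a number $\theta$, with
$|\theta|\le\delta\Sigma$, such that $Y>\theta$ on $W$ and $Y<\theta$ off
$W$.

Change the single weight $g_a$ to
\[
g'_a=\big((1-\delta)g_d-\theta\big)/\delta .
\]
By (\ref{delta}), $|g'_a-g_a|\le\epsilon g_a/2+\Sigma\le\epsilon g_a$. Set
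$m_a=\delta g'_a$, $m_d=(1-\delta)g_d$ and $m_\nu=g_\nu w_\nu$ for
$\nu\in B$, with all other components zero. By oddness it suffices to
examine $m\cdot\sigma$ when $\sigma^a=1$. If $\sigma^d=1$, it is positive,
because $m_a\ge\delta g_a/2>\delta\Sigma$. If $\sigma^d=-1$, it equals
$Y-\theta$, which is positive on $W$ and negative off $W$. The overlaps of
its sign are thus $c_a=\delta$, $c_d=1-\delta$, and $c_\nu=w_\nu$ on $B$. By
(A), $m$ is a spurious state for the changed weights. This contradiction
proves (\ref{nec}).

Multiplying the ratios in (\ref{suff}) and (\ref{nec}), we get
\begin{equation}\label{rob}
-(p-1)\Big(10+3\log_2\frac1\epsilon\Big)
\le\log_2R(p,\epsilon)-\frac{p(p-1)}2\le7(p-1).
\end{equation}

\head{Geometric weights}

Let $g_\mu=r^{-\mu}$, now with $r>1$ real, and take any $1<r_1<r_0<r_2$. For
large $n$ put $d=\lfloor n/\log_2r_0\rfloor$, and let $A$ consist of the
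first $n+1$ indices other than $d$. Condition (\ref{res}) holds near any root
$r$ of
\[
(2^n-1)r^{-d}=\sum_{\nu\in A}r^{-\nu}-\min_{\nu\in A}r^{-\nu}.
\]
On $[r_1,r_2]$ the right side stays between $1/r_2$ and $1/(r_1-1)$. As
$n\to\infty$, the left side tends to infinity at $r_1$ and to zero at $r_2$,
so there is a root in between. Every interval of ratios thus contains a
subinterval on which spurious states exist for large $p$.

\head{Finite networks}

Take $2^{-13p}$-clean weights with $g_1/g_p\le2^{12p}$, as constructed above.
Call a configuration $s$ a fixed point if $s_ih_i\ge0$ for all $i$. Let
$N_\sigma$ be the number of sites with
$\sigma_i=(\sigma_i^1,\dots,\sigma_i^p)$ equal to $\sigma$, and put
$\Delta=\sum_\sigma|N_\sigma/N-2^{-p}|$. The mean of $\Delta$ is at most
$\sqrt{2^p/N}$. Hence $\Delta\le2^{-14p}$ with probability at least
$1-2^{15p}/\sqrt N$. We work on this event, and may assume $N\ge2^{30p}$.
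Every $\sigma$ then occurs at some site.

For $s_i=\pm\sigma_i^\mu$ we have $s_ih_i\ge g_p-(\Delta+1/N)pg_1>0$, so the
patterns are fixed points. Conversely, let $s$ be any fixed point, and put
$\hat m_\mu=g_\mu N^{-1}\sum_i\sigma_i^\mu s_i$. Then
\[
s_i\,\hat m\cdot\sigma_i=s_ih_i+\frac1N\sum_\mu g_\mu>0 .
\]
So $F=\sgn(\hat m\cdot\sigma)$ is a threshold function and $s_i=F(\sigma_i)$.
Its overlaps satisfy $|\hat m_\mu-g_\mu c_\mu|\le g_\mu\Delta$. Let $S$ be
the set of variables on which $F$ depends. By (\ref{low}), for $\mu\in S$ the
numbers $g'_\mu=\hat m_\mu/c_\mu$ are within relative error $2^{-13p}$ of
$g_\mu$. Averaging the inequality $F(\sigma)\,\hat m\cdot\sigma>0$ over the
variables outside $S$ gives $F=\sgn\sum_{\mu\in S}g'_\mu c_\mu\sigma^\mu$. By
(A), $F$ is a state for clean weights. Hence $S$ has one element, and $s$ is
a stored pattern or its negative.

\section{Conclusion}

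The weights in the Hebb rule can do all the work of the noise in removing
spurious states, at a cost that depends on how accurately they are set. We
have proved the following statements, of which the first four concern the
limit $N\to\infty$ at fixed $p$.

(i) For every $p\ge2$ there are weights with $g_1/g_p\le2^{12p}$ that have no
spurious state at any temperature, even after relative errors of $2^{-13p}$.
All weights without spurious states have $g_1/g_p\ge{\rm Fib}_p$.

(ii) Let $g_\mu=2^{-\lambda\mu}u_\mu$, with $\lambda\ge3$ an integer and the
$u_\mu$ independent and uniform on $[1,2]$. As $p\to\infty$, the probability
that these weights are clean tends to one if $\lambda\ge\sqrt{\log_2p}+9$,
and to zero if $\lambda\le\sqrt{\log_2p}-1$.

(iii) For the weights to remain clean under relative errors
$0<\epsilon\le1/2$, condition (\ref{nec}) is necessary and condition
(\ref{suff}) is sufficient. Consequently
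$\log_2R(p,\epsilon)=p^2/2+O(p\log(1/\epsilon))$.

(iv) The set of $r>1$ for which the weights $r^{-\mu}$ are clean for every
$p$ is nowhere dense.

(v) With the weights of (i), the fixed points of the noiseless network of $N$
neurons are exactly the $p$ patterns and their negatives, with probability at
least $1-2^{15p}/\sqrt N$. This tends to one if $p\le\frac1{31}\log_2N$.

By (\ref{main}) and (\ref{rob}), a precision of $13p$ bits in each weight is
enough for $\log_2R$ to be of order $p$, while with $p/7$ bits it is still of
order $p^2$. We have not optimized the constants, and the best exponential
rate in (i) remains unknown. We also do not know whether the set in (iv) is
non-empty, since the proof of (C) needs an independent random factor in each
weight.

\end{document}
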